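# An Order-Optimal Accuracy–Communication Trade-Off for Noisy Event-Triggered Consensus on Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered controllers can be made robust to bounded measurement noise by adding a fixed threshold to the triggering condition. We ask how accurate *any* triggering rule can be for a given amount of communication. We consider single integrators that run the Laplacian consensus law on held, unprocessed samples over a connected, undirected $d$-regular graph. Let the noise have amplitude at most $\bar w$ and jumps of size at most $J$. Among deterministic causal rules with average inter-event time at least $T$, the least worst-case ultimate disagreement is $\bar w+dTJ$, up to absolute constant factors. The lower bound covers centralized rules. It is matched by a distributed rule with a positive minimum inter-event time, which uses knowledge of the graph, a common clock and exact, delay-free timing. For continuous noise, finitely many transmissions suffice. In comparison, on undirected and directed cycles of even length $N$, rules with a fixed time-out lose a factor of order at least $\log N$ and $N$, respectively. So do the static rules of Scheres, Postoyan and Heemels, when identically tuned and when jumps are unrestricted.

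## I. Introduction

Event-triggered control (ETC) saves communication by letting measurements decide when to transmit; see [2] for a survey of its use in consensus. Its designs usually proceed by emulation. The controller is fixed first, and only the transmission times remain to be chosen.

Measurement noise complicates this choice, since arbitrarily small noise can destroy the minimum inter-event time of standard rules [3]. Scheres, Postoyan and Heemels [1] gave a general remedy based on space-regularization, that is, on a fixed threshold exceeding twice the noise bound. Their noise need only be bounded and piecewise continuous. They obtain practical stability and point to a possible trade-off between inter-event times and asymptotic accuracy [1, Remark 3]. Their conditions are sufficient ones, and leave open what the best trade-off is.

Several works address neighboring questions. The worst-case disagreement of synchronous consensus iterations under bounded errors is estimated in [4], [5], through properties of the weight matrix. The self-triggered scheme in [6] handles bounded noise, but it changes the control law and bounds local averages. The recent spiking scheme in [7] needs no noise bound, but changes what is transmitted. For the Laplacian law, [8] offers a designable minimum inter-event time within a range limited by the degrees. Threshold and periodic rules are compared under Brownian process disturbances in [9], and [10] derives necessary bit rates under delays. We know of no result that optimizes over all triggering rules in the setting of [1].

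We carry out this optimization for the consensus problem of [1, Section VI-B], keeping its plant, controller, hold and packets unchanged. On connected, undirected $d$-regular graphs, the best ultimate disagreement at average inter-event time $T$ is of order
$$\bar w+dTJ,$$
where $\bar w$ bounds the noise and $J$ bounds its jumps. This has two consequences.

- The trade-off is caused entirely by the discontinuities that [1] admits. For continuous noise, the agents can stop communicating. If $J>0$, no rule with bounded ultimate disagreement can guarantee this.
- The number of agents $N$ does not appear. On even cycles, periodic sampling, however fast, has an error that grows with $N$. Choosing the transmission times can therefore improve the robustness of the emulated loop by an unbounded factor.

The rule that achieves the bound assumes a known graph, a common clock and exact timing. We also show that any *minimum* inter-event time is achievable if the triggers hear all broadcasts, with a graph-dependent constant in the error.

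Sections II and III give preliminaries and the problem statement. Section IV contains the main results, which are proved in the Appendix. Section V compares them with existing rules, and Section VI concludes.

## II. Preliminaries

### A. Notation

For $x\in\mathbb R^N$, let $\|x\|:=\max_i|x_i|$, $\|x\|_1:=\sum_i|x_i|$ and $\operatorname{diam}x:=\max_i x_i-\min_i x_i$. The all-ones vector is $\mathbf 1$. The class $\mathcal{PC}$ consists of the right-continuous signals on $\mathbb R_{\geq0}$ with left limits and finitely many jumps in each bounded interval.

### B. Graph theory

All graphs have $N\geq2$ vertices and are unweighted, loop-free, strongly connected and balanced. We set $a_{ij}=1$ if agent $i$ hears agent $j$, and then call $j$ a neighbor of $i$. Otherwise $a_{ij}=0$. The degrees $d_i:=\sum_ja_{ij}=\sum_ja_{ji}$ have minimum $\underline d$ and maximum $\overline d$. The Laplacian is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$.

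The principal minors of $L$ of order $N-1$ have a common value $\kappa\geq1$, which for undirected graphs is the number of spanning trees. Put $\rho:=\kappa^{1/(N-1)}$. Every proper principal submatrix of $L$ is a nonsingular M-matrix. Its inverse is therefore entrywise nonnegative, and its determinant is positive and at most the product of its diagonal entries [11, Section 2.5]. In particular, $1\leq\rho\leq\overline d$.

The entries of $L\eta$ sum to zero, and they all vanish only if $\eta$ is constant. By homogeneity and compactness, there is a $K\geq1$ such that
$$\operatorname{diam}\eta\leq K\max_i(-L\eta)_i\qquad\text{for all }\eta\in\mathbb R^N.\tag{1}$$

We call $s\in\{-1,1\}^N$ an *unfriendly partition* if every $i$ has at least $d_i/2$ neighbors $j$ with $s_j=-s_i$. The first claim below is folklore. The second is a crude form of the estimates in [12].

**Lemma 1.** *Every undirected graph has an unfriendly partition and satisfies $\rho\geq\underline d/(2e)$.*

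*Proof.* A maximum cut is unfriendly, since otherwise moving one vertex would enlarge it.

Next, order the vertices, and let $e_i$ count the earlier neighbors of $i$. Letting each vertex choose at most one earlier neighbor produces $\prod_i(1+e_i)$ distinct forests. Each forest lies in a spanning tree, so $2^{N-1}\kappa\geq\prod_i(1+e_i)$. For a uniformly random order, $1+e_i$ is uniform on $\{1,\dots,d_i+1\}$. Hence $\mathbb E\ln(1+e_i)\geq\max\{0,\ln(\underline d/e)\}$, and $2^{N-1}\kappa\geq(\underline d/e)^{N-1}$. ∎

## III. Problem formulation

As in [1, Section VI-B], consider
$$\dot x=u=-L\hat y,\qquad \tilde y=x+w.\tag{2}$$
Here $\hat y_i(t)$ is the value of $\tilde y_i$ at the latest transmission of agent $i$ in $[0,t]$. Packets arrive without delay, and there are no process disturbances. The mean of $x$ is constant.

**Assumption 1.** The noise satisfies $w\in\mathcal{PC}$, $\|w(t)\|\leq\bar w$ and $\|w(t)-w(t^-)\|\leq J$, for known $\bar w>0$ and $J\in[0,2\bar w]$.

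The case $J=2\bar w$ is the noise class of [1]. The case $J=0$ is continuous noise, which may still vary arbitrarily fast.

**Definition 1.** A *triggering rule* $\mathcal R$ assigns to each $\tilde y\in\mathcal{PC}$ sets of transmission times $\mathcal T_1,\dots,\mathcal T_N$. Each set contains $0$ and has finitely many points in any bounded interval. Moreover, $\mathcal T_i\cap[0,t]$ depends only on $\tilde y|_{[0,t]}$. We require that (2) has a solution on $\mathbb R_{\geq0}$ for every $x(0)$ and every admissible $w$.

The rule is *distributed* if agent $i$ uses only the time, $\tilde y_i$, and the values and arrival times of its neighbors' packets. It may respond to a packet immediately, and its design may depend on the graph.

Definition 1 allows centralized rules with unlimited memory.

**Definition 2.** The *ultimate disagreement* of $\mathcal R$ is
$$E(\mathcal R):=\sup\ \limsup_{t\to\infty}\operatorname{diam}x(t),$$
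where the supremum is over all solutions under Assumption 1. Let $n(t)$ count the transmissions of all agents in $[0,t]$. The rule has *average inter-event time at least $T$* if $\limsup_{t\to\infty}n(t)/t\leq N/T$ along every solution. It has *minimum inter-event time (MIET)* $\tau$ if, along every solution, the transmissions of each agent are at least $\tau$ apart.

Our objective is to determine $E^*(T)$, the infimum of $E(\mathcal R)$ over all rules with average inter-event time at least $T>0$.

## IV. Main results

### A. A lower bound for all rules

**Theorem 1.** *Under Assumption 1, every rule with average inter-event time at least $T$ satisfies*
$$E(\mathcal R)\geq\max\Big\{2\bar w,\ \frac{\rho^2}{200\,\overline d}\,TJ\Big\}.$$

The noise behind the second term is that of quantizing sensors with misaligned grids. No choice of held values from those grids is close to an equilibrium of (2).

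### B. A matching distributed rule

**Theorem 2.** *Suppose that Assumption 1 holds and that the graph has an unfriendly partition. For every $T>0$, there is a distributed rule with a positive MIET and average inter-event time at least $T$ such that*
$$E(\mathcal R)\leq2\bar w+\max\big\{640\,(\overline d/\underline d)\,\bar w,\ 64\,\overline d\,TJ\big\}.\tag{3}$$
*If $J=0$, then (3) can be achieved with at most $N+7$ transmissions per agent in total.*

Combining these theorems with Lemma 1 gives the trade-off.

**Corollary 1.** *On every connected, undirected $d$-regular graph, under Assumption 1 and for all $T>0$,*
$$\max\Big\{2\bar w,\ \frac{dTJ}{6000}\Big\}\leq E^*(T)\leq642\,\bar w+64\,dTJ.$$

After a finite start-up, the rule of Theorem 2 is simple. The agents share a number $q$, and each runs a variable $\dot\eta_i=\hat y_i-q$. These variables are initialized so that $x$ stays within $\bar w$ of $q\mathbf 1-L\eta$. It is then enough to keep $\eta$ small. Set
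$$P:=\max\{2T,\ 10/\underline d\},\qquad M_*:=\max\{8TJ,\ 80\bar w/\underline d\},\tag{4}$$
and let $s$ be an unfriendly partition. Time is divided into rounds of length $P$. Agent $i$ transmits at the start of a round. It transmits once more, at the first elapsed time $t$ at which
$$\pi_i(t):=s_i\big(\eta_i(t)+(P-t)(\tilde y_i(t)-q)\big)\leq M_*.\tag{5}$$
After each round, $s$ is replaced by $-s$.

The quantity $\pi_i(t)$ is the value that $s_i\eta_i$ would have at the end of the round if agent $i$ transmitted now. The rule thus regulates the integral of the transmitted signal, as in sigma-delta modulation [13]. The alternating signs sustain an oscillation, which forces every measurement to pass the value that its agent needs to send. Only a jump of the noise can make the agent miss that value.

**Remark 1.** The start-up spreads one sample per agent by encoding it in transmission times, an idea known from [10], [14]. This is unnecessary if the triggers hear all broadcasts, as in the general setup of [1]. The bound (3) concerns the ultimate disagreement only. The transient depends on the graph, and the constants have not been optimized.

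### C. Arbitrarily large minimum inter-event times

The rule above transmits in pairs. At the expense of a graph-dependent constant, every individual inter-event time can be made long.

**Theorem 3.** *For every graph as in Section II-B, there is a constant $C$ with the following property. Under Assumption 1 and for every $\tau>0$, some rule whose triggers hear all broadcasts has MIET $\tau$ and satisfies $E(\mathcal R)\leq C(1+\tau)\bar w$.*

For $J=2\bar w$, Theorem 1 shows that linear growth in $\tau$ is optimal. This determines the order of the trade-off raised in [1, Remark 3] for system (2).

## V. Case studies

Let $N\geq4$ be even. We consider the undirected cycle ($d=2$) and the directed cycle $u_i=\hat y_{i+1}-\hat y_i$ ($d=1$). Both have the unfriendly partition $s_i=(-1)^i$. By Theorems 1 and 2, $E^*(T)$ is of order $\bar w+TJ$ on both. Define
$$g(H):=\begin{cases}\dfrac17\log_2\dfrac{N}{19(1+H)}&\text{for the undirected cycle},\\[2mm] \dfrac{N}{4(1+H)^2}&\text{for the directed cycle}.\end{cases}$$

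### A. Rules with a time-out

A rule has *time-out* $H$ if, for every $\tilde y$, each agent transmits in every interval $(t,t+H]$. Periodic sampling with period at most $H$ is an example.

**Proposition 1.** *On either cycle, let $\mathcal R$ have time-out $H$, and let $0<\epsilon\leq\bar w/2$. There is a solution with continuous noise such that $\|w\|\leq2\epsilon$ and $\|\hat y-x\|\leq2\epsilon$ at all times, and*
$$\limsup_{t\to\infty}\operatorname{diam}x(t)\geq(g(H)-4)\epsilon.$$
*In particular, $E(\mathcal R)\geq(g(H)-4)\bar w/2$ for every $J$.*

*Proof.* Put $\mu:=\epsilon/(2(1+H)^2)$. Suppose that $\dot X=-LY$, that $\|X-Y\|\leq\epsilon$, and that $Y$ is $\mu$-Lipschitz. We first show that noise can make $x$ follow $X$.

Take $x(0)=X(0)$ and present the measurements $\tilde y=Y-f/H$, where $f(t):=\int_0^t(\hat y-Y)$. If agent $i$ transmits at $t_k$, then until its next transmission, and hence for some range of $r\leq H$,
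$$|f_i(t_k+r)|\leq(1-r/H)|f_i(t_k)|+\mu r^2/2.$$
By induction, $\|f\|\leq\mu H^2/2$. This feedback defines $\tilde y$ from one transmission to the next. The resulting signal is Lipschitz, so Definition 1 excludes an accumulation of transmissions. Since $x=X-Lf$, we obtain $\|x-X\|\leq d\mu H^2\leq\epsilon$. Both $\|w\|$ and $\|\hat y-x\|$ are at most $\epsilon+\frac32\mu H+d\mu H^2\leq2\epsilon$.

*Directed cycle.* Take $Y_i(t)=\mu\operatorname{dist}(i+t,N\mathbb Z)$ and $X_i(t)=\int_0^1Y_i(t+r)\,dr$. Then $\dot X_i=Y_{i+1}-Y_i$ and $\|X-Y\|\leq\mu/2$. At integer times, $\operatorname{diam}x\geq\mu N/2-4\epsilon$.

*Undirected cycle.* Let $\omega_m=2\pi2^m/N$, $0\leq m<n$, be the frequencies of this form that are at most $1/(3(1+H))$. Then $n\geq7g(H)$. If $n=0$, take $X=Y=0$. Otherwise, the vectors $(\cos\omega_mi)_i$ have eigenvalues $\lambda_m=4\sin^2(\omega_m/2)$, and $\lambda_{m+1}\geq3\lambda_m$.

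Let $\Pi=3/\lambda_0$ and $\chi(r)=\max\{0,1-|r-2|\}$. Let $\chi_m$ be $\Pi$-periodic, with $\chi_m(t)=\chi(\lambda_m(\Pi-t))$ on $[0,\Pi]$. At most one $\chi_m$ is nonzero at any time. Define
$$\dot p_m=-\lambda_m(p_m-\epsilon\chi_m),\qquad p_m(0)=0,$$
$$X_i=\sum_mp_m\cos\omega_mi,\qquad Y_i=\sum_m(p_m-\epsilon\chi_m)\cos\omega_mi.$$
Then $\dot X=-LY$ and $\|X-Y\|\leq\epsilon$. As $p_m\in[0,\epsilon]$, the Lipschitz constant of $Y$ is at most $2\epsilon\sum_m\lambda_m\leq3\epsilon\omega_{n-1}^2\leq\mu$. At positive multiples of $\Pi$,
$$p_m\geq\epsilon\int_1^3e^{-r}\chi(r)\,dr>\epsilon/7.$$
Since $x$ has mean zero, $\operatorname{diam}x\geq x_N\geq(n/7-1)\epsilon$ at those times. ∎

### B. Static space-regularized rules

With identical tuning for all agents, the static consensus rules of [1, Sections VI-B.1 and VI-B.3] transmit when
$$|\hat y_i-\tilde y_i|\geq\Theta(u_i):=\sqrt{h^2+\gamma^2u_i^2},\qquad h>2\bar w,\quad 0\leq\gamma\leq\frac1{2d}.\tag{6}$$
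Indeed, on these cycles the parameter ranges in [1] give $\gamma^2<1/(8d^2)$. Such rules have no time-out, but noise can lock them to a clock.

**Proposition 2.** *On either cycle, let $J=2\bar w$. Every rule (6) has a solution in which all inter-event times equal $1/d$ and*
$$\limsup_{t\to\infty}\operatorname{diam}x(t)\geq(g(1/d)-8)\bar w/24.$$

*Proof.* Put $b:=\bar w/12$. Apply Proposition 1 with $\epsilon=b/2$ to synchronous sampling with period $1/d$. Call the resulting state $\xi$ and the held signal $\hat\xi$. Since $\|\hat\xi-\xi\|\leq b$, the jumps of $\hat\xi$ are at most $2b$, and $\|L\hat\xi\|\leq2db$.

Let $A_0>0$ solve $2A_0=\Theta(2dA_0)$, and put $A:=A_0+5b$. For $t\in[k/d,(k+1)/d)$, define
$$\hat y=(-1)^kAs+\hat\xi,\qquad x=(-1)^kA\big(1-2(td-k)\big)s+\xi.$$
These satisfy $\dot x=-L\hat y$, because $Ls=2ds$. Let $w_i$ be $\hat y_i-x_i$ clipped to $[-\bar w,\bar w]$. Then $\tilde y=\hat y$ at each time $k/d$. It remains to check that (6) fires exactly at these times.

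Between them, $|u_i|\geq2d(A-b)$, so $\Theta(u_i)\geq2A_0$. On the other hand,
$$|\hat y_i-\tilde y_i|\leq\max\{0,2A+b-\bar w\}<2A_0.$$

At time $k/d$, $k\geq1$, the measurement differs from the previously held value by at least $2A-2b=2A_0+8b$. Whichever neighbors have already updated, $|u_i|\leq2dA+4db$. As $\Theta$ is $\gamma$-Lipschitz, $\Theta(u_i)\leq2A_0+7b$. Thus every agent transmits.

Finally, $x=\xi$ at the midpoint of each interval, and $\operatorname{diam}\xi$ changes by at most $2b=4\epsilon$ over half an interval. ∎

Raising the threshold $h$ therefore cannot bring the guaranteed average inter-event time above $1/d$. Table I summarizes the comparison.

**Table I.** Even cycles with $J=2\bar w$.

| Rule | Guaranteed average inter-event time | $E$, undirected | $E$, directed |
|---|---|---|---|
| Fixed time-out $H$ | at most $H$ | $\Omega(\bar w\log N)$ | $\Omega(\bar wN)$ |
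| Static rules (6) | at most $1/d$ | $\Omega(\bar w\log N)$ | $\Omega(\bar wN)$ |
| Theorem 2 | any $T$ | $\Theta((1+T)\bar w)$ | $\Theta((1+T)\bar w)$ |

## VI. Conclusions

For single-integrator consensus on regular undirected graphs, we determined up to absolute constants how much accuracy the choice of transmission times can deliver under bounded measurement noise. The amplitude of the noise sets a floor that does not depend on the network size, and only its jumps have to be traded against communication. The sharp dependence on very irregular degrees remains open, as do size-independent transient bounds and the effects of delays and process disturbances.

## Appendix

### A. Proof of Theorem 1

We first choose the sensor grids by a volume argument.

**Lemma 2.** *Let $\beta:=\rho^2/(66\overline d)$. There is a $\theta\in[0,1)^N$ such that $\|Ly\|_1>\beta N$ for every $y\in\mathbb R^N$ with $y_i\in\theta_i+\mathbb Z$ for more than $N/2$ indices.*

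*Proof.* Choose $\theta$ uniformly at random, and let $m=\lfloor N/2\rfloor$. Fix a set of $m+1$ indices, written as $\{i_0\}\cup I$, and let $F$ be its complement. Suppose that $y_i\in\theta_i+\mathbb Z$ on this set and that $\|Ly\|_1\leq\beta N$. Put $y'=y-y_{i_0}\mathbf1$. Eliminating $y'_F$ gives
$$\Sigma y'_I=(Ly)_I+G(Ly)_F,\qquad G:=-L_{IF}L_{FF}^{-1},\quad \Sigma:=L_{II}+GL_{FI}.$$
If $F$ is empty, the terms containing $G$ are absent.

We have $G\geq0$ entrywise. Since the columns of $L$ sum to zero, $\mathbf1^\top L_{FF}+\mathbf1^\top L_{IF}\geq0$. Multiplying by $L_{FF}^{-1}\geq0$ shows that the column sums of $G$ are at most one. Hence $\|\Sigma y'_I\|_1\leq\beta N$. Moreover, $|F|=N-1-m\leq m$, so
$$\det\Sigma=\frac{\kappa}{\det L_{FF}}\geq\rho^m(\rho/\overline d)^{|F|}\geq(\rho^2/\overline d)^m.$$
Using $N\leq3m$ and $m!\geq(m/e)^m$, we find that $y'_I$ lies in a fixed set of volume
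$$\frac{(2\beta N)^m}{m!\,\det\Sigma}\leq\Big(\frac{6e}{66}\Big)^m.$$

Modulo $\mathbb Z^m$, the vector $y'_I$ equals $(\theta_i-\theta_{i_0})_{i\in I}$, which is uniform on the torus. This volume therefore bounds the probability that such a $y$ exists. There are at most $2^{N-1}\leq4^m$ index sets, and $24e<66$. A union bound finishes the proof. ∎

For the bound $2\bar w$, take a nonconstant $x(0)\in\{-\bar w,\bar w\}^N$ and $w\equiv-x(0)$. All samples are zero, so $x$ is constant under every rule.

Now let $J>0$ and $\ell:=0.99J$. Start from $x(0)=\tilde y(0)=\ell\theta$. Keep $\tilde y_i$ constant until $|x_i-\tilde y_i|=\bar w$. At that instant, move it by $\ell$ in the direction of $x_i$, and repeat. By causality, this defines the signals from one sensor jump to the next.

After a jump, $|x_i-\tilde y_i|=|\bar w-\ell|<\bar w$. By Grönwall's inequality, $\dot x$ is bounded on bounded intervals, so the jumps do not accumulate. Thus $w=\tilde y-x$ satisfies Assumption 1, and $\hat y_i\in\ell(\theta_i+\mathbb Z)$ at all times.

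Divide time into consecutive windows $(t_1,t_2]$ of length $T/3$. Infinitely many contain fewer than $N/2$ transmissions, since otherwise the total rate would be at least $3N/(2T)$. In such a window, more than $N/2$ agents are silent. If $y$ is the average of $\hat y$ over the window, Lemma 2 applies to $y/\ell$. Because the mean of $x$ is constant,
$$\frac T3\,\ell\beta N\leq\frac T3\|Ly\|_1=\|x(t_2)-x(t_1)\|_1\leq\frac N2\big(\operatorname{diam}x(t_1)+\operatorname{diam}x(t_2)\big).$$
Hence $E(\mathcal R)\geq\ell\beta T/3=\rho^2TJ/(200\overline d)$. ∎

### B. Two lemmas on transmission rounds

Suppose that all agents transmit at some time $t^*$. Let $q$ be the mean of $\tilde y(t^*)$, and put
$$\hat v:=\hat y-q\mathbf1,\qquad\tilde v:=\tilde y-q\mathbf1,\qquad r:=\tilde v(t^*).$$
Let $\eta(t^*)$ be the zero-mean solution of $-L\eta(t^*)=r$. Define $\dot\eta=\hat v$ and $z:=-L\eta$. Then $\dot z=u$, so
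$$z=x+w(t^*)-q\mathbf1,\qquad\|\tilde v-z\|\leq2\bar w,\qquad\operatorname{diam}x\leq\operatorname{diam}z+2\bar w.\tag{7}$$
Once it knows $\tilde y(t^*)$, agent $i$ can compute $\eta_i$ and $z_i$ from its own signals $\hat y_i$ and $u_i$. Adding a common constant to all $\eta_i$ preserves (7).

The first lemma analyzes rule (5), with time measured from the start of the round.

**Lemma 3.** *Let $s$ be unfriendly, and let $P,M_*$ be given by (4). Suppose that $s_i\eta_i(0)\in[-M,-\frac34M]$ for all $i$, where $M\geq M_*$. Then:*

1. *each agent makes its second transmission in $[1/(14\overline d),P/2]$;*
2. *$\|\eta\|\leq2M$ throughout the round;*
3. *$s_i\eta_i(P)\in[\frac34M_*,M_*]$ for all $i$.*

*If $J=0$ and (5) is replaced by $s_i\tilde v_i\leq0$, then item 2 still holds, and every agent transmits exactly the value $q$ within the interval in item 1.*

*Proof.* By (4), $Pd_i\geq10$, $PJ\leq M_*/4$ and $2\bar w\leq d_iM/40$.

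In the sum $s_iz_i(0)=\sum_ja_{ij}s_i(\eta_j-\eta_i)$, a neighbor of opposite sign contributes at least $3M/2$. Any other neighbor contributes at least $-M/4$. Hence
$$s_i\hat v_i(0)\geq s_iz_i(0)-2\bar w\geq\big(\tfrac58-\tfrac1{40}\big)d_iM=0.6\,d_iM.\tag{8}$$
In particular, $\pi_i(0)\geq5M>M_*$.

The jumps of $\pi_i$ are at most $PJ\leq M_*/4$. So, if agent $i$ transmits again at $t_i$, then
$$s_i\eta_i(P)=\pi_i(t_i)\in[\tfrac34M_*,M_*].$$
Thus $s_i\eta_i$ increases until $t_i$, and afterwards moves affinely to a value in $[0,M]$. In particular, it never drops below $-M$.

Suppose that $t$ is the first time at which some $s_i\eta_i$ reaches $2M$. That agent has not retransmitted before $t$, so $t\leq5/d_i$ by (8). Every neighbor satisfies $s_i\eta_j(t)\leq2M$, and those of opposite sign satisfy $s_i\eta_j(t)\leq M$. Therefore $s_iz_i(t)\leq-d_iM/2$. Since $(P-t)d_i\geq5$,
$$s_i\eta_i+(P-t)(s_iz_i+2\bar w)\leq2M-5\cdot\tfrac{19}{40}M<0.$$
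The left-hand side is continuous in time and bounds $\pi_i$ from above. Hence (5) already held before $t$, a contradiction. This proves item 2. By (8), every agent retransmits by time $5/d_i\leq P/2$, which also proves item 3.

Before retransmission, $|\hat v_j|\leq2d_jM+2\bar w$. Afterwards, $|\hat v_j|\leq2M/(P/2)$. Thus $\|\hat v\|\leq2.1\,\overline dM$ and $|\dot z_i|\leq4.2\,d_i\overline dM$. For $t\leq1/(14\overline d)$, (8) gives $s_i\tilde v_i\geq0.3\,d_iM$, and so $\pi_i\geq-M+2.7M>M_*$. This completes item 1.

For the modified condition with $J=0$, continuity gives $\tilde v_i(t_i)=0$, after which $\eta_i$ is constant. The same argument applies, because $s_i\eta_i=2M$ would imply $s_iz_i+2\bar w<0$. ∎

The second lemma steers $\eta$ with a single transmission per agent. Put $P_0:=32K+75N$.

**Lemma 4.** *Let $Q\geq P_0$, $Z\geq16\bar w$ and $\eta^\star\in\mathbb R^N$. Suppose that at the start of a round of length $Q$, taken as time $0$,*

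1. *$-2Z\leq\hat v_i\leq Z/4$ for all $i$;*
2. *$|\eta_i^\star-\eta_i-QZ|\leq3KZ$ for all $i$;*
3. *$\Delta:=\max_i(\eta_i+Qz_i-\eta_i^\star)\in[0,KZ]$.*

*Let agent $i$ transmit only at the first $t\geq0$ with $\eta_i(t)+(Q-t)z_i(t)\geq\eta_i^\star$. Then all agents transmit before time $3N$, the new values satisfy $\hat v_i\in[\frac34Z,\frac54Z]$, and $\|\eta(Q)-\eta^\star\|\leq\Delta+2Q\bar w$.*

*Proof.* For an agent that is still waiting, the condition reads
$$z_i(t)\geq\ell_i(t):=\frac{\eta_i^\star-\eta_i(t)}{Q-t}.$$
For $t\leq3N$, the hypotheses give
$$|\ell_i(t)-Z|+\frac\Delta Q\leq\frac{(4K+3t)Z}{Q-t}\leq\frac Z8.$$
At a transmission, $z_i-\ell_i$ is zero if $t>0$, and lies in $[0,\Delta/Q]$ if $t=0$. By (7), the transmitted $\hat v_i$ lies in $[\frac34Z,\frac54Z]$, and $|\eta_i(Q)-\eta_i^\star|\leq\Delta+2Q\bar w$.

It remains to show that everyone transmits. Let $U$ be the set of waiting agents. By hypothesis 3, some agent transmits at time $0$. Consider
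$$\Phi:=\sum_{i\in U}\big(\tfrac98Z-z_i\big).$$
Its terms are nonnegative for $t\leq3N$, so it does not increase when $U$ shrinks. At time $0$, all $z_i$ are at most $\frac98Z$ and their sum is zero. Hence $\Phi(0)\leq9NZ/8$.

While $U$ is nonempty, equally many edges enter and leave it, and there is at least one of each. It follows that
$$\sum_{i\in U}\dot z_i\geq\min_{j\notin U}\hat v_j-\max_{j\in U}\hat v_j\geq Z/2.$$
Thus $U$ is empty by time $9N/4$. ∎

To verify hypothesis 2, we will use the following elementary fact. For any vectors $f,z$, any $Q>0$ and any index $i$,
$$\big|f_i+Q\max_jz_j-\max_j(f_j+Qz_j)\big|\leq\operatorname{diam}f.\tag{9}$$

### C. Proof of Theorem 2

Let $s$ be an unfriendly partition, and set
$$\varepsilon:=\frac1{64(1+2\overline dP_0)},\qquad D:=\frac{\varepsilon}{8\overline d},\qquad B:=\max\Big\{M_*,\frac{16\bar w}{\varepsilon}\Big\}.$$
The first three steps establish the hypothesis of Lemma 3.

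*1) Waiting.* All agents hold their initial samples. From time $9K$ on, agent $i$ transmits once, as soon as $|\tilde y_i-\hat y_i|\geq B$ or it hears a packet. By strong connectivity, all agents then transmit at the same time $t^*$.

Let $r^0$ be $\tilde y(0)$ minus its mean. During the wait, $x(t)=x(0)-tLr^0$. If the wait never ends, then $r^0=0$. In that case $\operatorname{diam}x\leq2\bar w$ forever, and we are done.

Otherwise, $t^*\|Lr^0\|\geq B-2\bar w$. By (1), $\|r^0\|\leq t^*\|Lr^0\|/9$. In the notation of Appendix B,
$$R:=\|r\|\geq\|r^0-t^*Lr^0\|-4\bar w\geq\tfrac89(B-2\bar w)-4\bar w\geq B/2.$$

*2) Exchange.* Divide $(t^*,t^*+D]$ into $N^2$ slots of length $3\delta$, and fix a bijection $\phi:\mathbb R\to(1,2)$. For each $j$, order the agents starting with $j$, so that every later agent has an earlier neighbor. In this order, each agent uses one slot to announce $\tilde y_j(t^*)$. It does so by transmitting its ordinary sample at offset $\delta\phi(\tilde y_j(t^*))$ within the slot. At the end, every agent knows $\tilde y(t^*)$. The agents then hold until $t_0:=t^*+9K$.

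Let $V$ be the supremum of $\|\hat v-r\|$ on $[t^*,t_0)$. By (7), $V\leq2\overline dD(R+V)+2\bar w$. Hence
$$V\leq4\overline dDR+4\bar w\leq\varepsilon R.\tag{10}$$

*3) Creating the oscillation.* Every agent can compute
$$\eta^\circ:=\eta(t^*)+9Kr,\qquad z^\circ:=-L\eta^\circ=r-9KLr,\qquad Z:=\max_iz_i^\circ,\qquad M:=KZ.$$
By (1), $Z\geq8R$ and $\operatorname{diam}\eta^\circ\leq M$. In particular, $M\geq Z\geq4B$.

Set $\eta^\star:=c\mathbf1-\frac78Ms$, where $c$ is determined by
$$\max_i(\eta_i^\circ+P_0z_i^\circ-\eta_i^\star)=M/32.$$
We apply Lemma 4 at $t_0$ with $Q=P_0$. Hypothesis 1 follows from $\|\hat v\|\leq2R\leq Z/4$. By (10), $\|\eta(t_0)-\eta^\circ\|\leq9K\varepsilon R\leq2\varepsilon M$. Therefore $\eta(t_0)+P_0z(t_0)$ is within $M/32$ of $\eta^\circ+P_0z^\circ$, and $\Delta\in[0,M/16]$. Finally, (9) with $f=\eta^\circ-\eta^\star$ gives
$$|\eta_i^\star-\eta_i(t_0)-P_0Z|\leq\big(\tfrac{11}4+\tfrac1{32}+\tfrac1{32}\big)M\leq3KZ.$$
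The lemma yields $\|\eta(t_0+P_0)-\eta^\star\|\leq M/16+2P_0\bar w\leq M/8$. Each agent now subtracts $c$ from $\eta_i$, after which $s_i\eta_i\in[-M,-\frac34M]$.

*4) Steady operation.* From $t_0+P_0$ on, the agents use rule (5). Item 3 of Lemma 3 is the hypothesis of that lemma for the next round, with $-s$ in place of $s$ and $M=M_*$. Hence $\|\eta\|\leq2M_*$ from the second round on. By (7),
$$\operatorname{diam}x\leq8\overline dM_*+2\bar w,$$
which is (3).

There are two transmissions per agent in each round of length $P\geq2T$. Across all four steps, inter-event times are at least $\min\{\delta,1/(14\overline d)\}$. Each event is scheduled in advance, is a response to a packet, or is the first entry of a right-continuous signal into a closed set. The rule and its solutions are therefore well defined.

If $J=0$, use the modified condition of Lemma 3 in the second round, and then stop. From then on $\hat y=q\mathbf1$ and $x$ is constant. Each agent has transmitted $1+1+N+1+2+2=N+7$ times. ∎

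### D. Proof of Theorem 3

Take $t^*=0$ in Appendix B. Since the triggers hear all broadcasts, they all know $\eta$ and $z$. Put
$$Q:=\max\{P_0,\tau+3N\},\qquad A_*:=32\overline dQ\bar w,$$
and fix a vector $\zeta$ with $\max_i(-L\zeta)_i=1$.

If $r=0$, no further transmissions are needed. Otherwise, hold until the first time $t\geq\max\{\tau,9K\}$ at which $Z:=\max_iz_i\geq A_*$. This time exists because $z=r-tLr$. By (1), $Z\geq8\|r\|$, so hypothesis 1 of Lemma 4 holds.

Consider any round that starts with this hypothesis and with $Z=\max_iz_i\geq\frac78A_*$. Set
$$A:=\max\{\tfrac34Z,A_*\},\qquad\eta^\star:=c\mathbf1-A\zeta,$$
where $c$ is chosen so that $\Delta=0$. Since $\operatorname{diam}(\eta-\eta^\star)\leq K(Z+A)\leq3KZ$, hypothesis 2 follows from (9). At the end of the round, Lemma 4 gives $\|z-AL\zeta\|\leq4\overline dQ\bar w\leq A/8$. Hence
$$Z':=\max_i(-z_i)\in[\tfrac78A,\tfrac98A].$$
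In particular, $Z'\geq\frac78A_*$ and $2Z'\geq\frac54Z$. The starting conditions thus hold again for $(-\eta,-z,-\hat v)$ and $Z'$, and we repeat the round with all signs reversed. All inter-event times are at least $\tau$, because $Q-3N\geq\tau$.

Since $Z'\leq\max\{\frac{27}{32}Z,\frac98A_*\}$, eventually $Z\leq\frac98A_*$ in every round. During the first $3N$ time units of a round, $\|\hat v\|\leq2Z$, and so $\operatorname{diam}\eta\leq(K+12N)Z$. For the rest of the round, $\eta$ is affine and ends with diameter at most $KZ'$. Using $\operatorname{diam}z\leq2\overline d\operatorname{diam}\eta$ and (7), we conclude that
$$E(\mathcal R)\leq2\bar w+72\,\overline d^{\,2}(K+12N)\,Q\bar w\leq C(1+\tau)\bar w.\qquad∎$$
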